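\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Componentwise Bayesian Information Criterion for Ultra-high Dimensional Additive Models with Unknown and Unequal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modified Bayesian information criterion (BIC) is known to identify a sparse additive model in ultra-high dimensions when the components share one smoothness and the number of knots is tuned to it. We remove both requirements. Our criterion detects each component at the minimax rate for its own unknown smoothness, under dependent covariates, with unknown noise variance and a diverging number of nonzero components. A second step gives each component a number of knots of the optimal order. We also prove that the usual form of criterion has to be abandoned for this purpose. Whatever the penalty, a criterion minimized jointly over variables and knots that is consistent for rough components cannot detect even a linear component below the rate for the rough ones.

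\textbf{Keywords:} Adaptation; Additive models; Bayesian information criterion (BIC); Knot selection; Selection consistency; Ultra-high dimensional models.
\end{abstract}

\section{Introduction}
When a few relevant predictors are sought among a very large number, little is usually known about the shapes of their effects. One effect may be weak and nearly linear, and another strong and irregular. The additive model \citep{stone85} accommodates both, but a selection procedure must then decide how finely to examine each predictor.

For linear models, the BIC of \cite{schwarz78} has been adapted to large model spaces by \cite{chen08} and \cite{wanglileng09}. Later work allows diverging sparsity, non-Gaussian noise and strongly correlated designs \citep{luo11,kim12,zhang26}. All these criteria add a penalty to a measure of fit and minimize the sum over the candidate models.

\cite{lian11} proved that a criterion of this kind, used earlier by \cite{huang10}, is consistent for additive models with sub-Gaussian noise. Write $L=\log(pn)$, where $p$ is the dimension and $n$ the sample size. In that result the number $s$ of nonzero components is bounded and all of them have smoothness $d>1/2$. With $K\asymp n^{1/(2d+1)}$ knots, it requires $\log p=o(n^{2d/(2d+1)})$ and squared component norms much larger than $Ln^{-2d/(2d+1)}$. The paper sets aside unequal smoothness as possibly intractable, and poses the data-driven choice of $K$ as an open problem.

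Weaker signals are now known to suffice. The benchmark is
\begin{equation}\label{eq:rate}
\rho_n^2(d)=\Big(\frac{\sqrt L}{n}\Big)^{4d/(4d+1)}+\frac Ln .
\end{equation}
Selection boundaries in the white noise model are studied by \cite{butucea17}. \cite{liu25} derives minimax separation rates, considers adaptation to unknown smoothness, and points out that a procedure optimal for estimation may be suboptimal for selection. The closest result for dependent covariates is that of \cite{wahl14}. He obtains exact selection at the rate (\ref{eq:rate}), with an extra factor $s^{1/(4d+1)}$ in the first term. There $d$ is the smoothness of the roughest component, the noise is Gaussian, and $s$, the variance and the smoothness are known. To our knowledge, no earlier result gives each component its own threshold under an unknown dependent design. The obstacle is that the approximation error of a rough component can look like a smooth effect of a correlated covariate.

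In this paper we construct a criterion that is consistent as soon as each nonzero component $f_j$ satisfies $\|f_j\|^2\ge C\rho_n^2(d_j)$, where the $d_j>1/2$ are unknown and may all differ. We need only $\log p=o(n)$, and $s$ may diverge without affecting the thresholds. A second step selects $\hat K_j\asymp n^{1/(2d_j+1)}$ knots for a component of exact smoothness $d_j$. This answers both questions of \cite{lian11}. We then show that no jointly minimized penalized least squares criterion over spline spaces attains these thresholds.

Several ingredients are borrowed. Scanning over resolutions is standard in adaptive testing \citep{spokoiny96,baraud03}, as is undersmoothing the other components in additive estimation \citep{horowitz04,gregory21}. Our final comparison of submodels is in the spirit of \cite{birge06}, and the lower bounds use Ingster's random signs \citep{ingster03}. The new steps are a bound on the \emph{number} of wrong decisions in every overfitted model (Lemma \ref{lem:count}), which keeps the thresholds free of $s$, and the argument against joint minimization (Theorem \ref{thm:joint}).

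\section{Componentwise Bayesian Information Criterion for Spline Estimators}
Let $(Y_i,X_i)$, $i=1,\ldots,n$, be i.i.d.\ observations from
\[
Y_i=f(X_i)+\epsilon_i,\qquad f(x)=\mu+\sum_{j=1}^pf_j(x_j),\qquad x\in[0,1]^p .
\]
Each $f_j$ is centered, that is, it has mean zero under the law of the covariates, and $\|\cdot\|$ is the $L^2$ norm for that law. Put $S_0=\{j:f_j\ne0\}$, $s=|S_0|$ and $N=n/L$. As in \cite{lian11}, an upper bound $M$ for $s$ is given, but here it may diverge.

Fix an order $q\ge2$. A spline \emph{of resolution $K$} is a polynomial spline of order $q$ on $K$ equal subintervals of $[0,1]$. Apart from the constant, it has $r_K=K+q-2$ free parameters. We use only powers of two for $K$, so that the spline spaces are nested. Let $\bar K$ be the largest power of two not exceeding $N/(M^2\log N)$, and let $\cK=\{1,2,4,\ldots,\bar K\}$. Write $g_{jK}$ for the $L^2$ projection of $f_j$ on the splines of resolution $K$, and $b_j(K)=\|f_j-g_{jK}\|^2$.

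Take a submodel $U$ with $|U|\le2M$ and an index $j\in U$. Let $RSS_j(U,K)$ be the residual sum of squares of the additive least squares fit with an intercept, resolution $K$ for covariate $j$, and resolution $\bar K$ for all other covariates in $U$. The value $K=0$ means that $j$ is left out. Let $\hat\sigma_U^2$ be the residual sum of squares with all of $U$ at resolution $\bar K$, divided by $n-1-|U|r_{\bar K}$. The componentwise criterion is
\begin{equation}\label{eq:bic}
BIC_j(U,K)=\frac{RSS_j(U,K)}{\hat\sigma_U^2}+r_K+\lambda w_K,\qquad w_K=\sqrt{KL}+L,
\end{equation}
with the convention $r_0=w_0=0$. The covariates \emph{retained} in $U$ are
\[
R(U)=\Big\{j\in U:\ \min_{K\in\cK}BIC_j(U,K)<BIC_j(U,0)\Big\},
\]
and we set $R(U)=\emptyset$ if $\hat\sigma_U=0$.

A correct model should be largely recovered from any of its supersets. We therefore define $\hat S$ as a minimizer, over $|S|\le M$, of
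\begin{equation}\label{eq:D}
D(S)=\max_{U\supseteq S,\ |U|\le2M}\big\{2\,|R(U)\triangle S|-|U\setminus S|\big\},
\end{equation}
where $\triangle$ is the symmetric difference. Thus one wrong decision is tolerated for every two added covariates. Ruling out all wrong decisions by a union bound would replace $L$ by $ML$ in the penalty.

We use the following conditions.
\begin{itemize}
\item[(c1)] Each covariate has a density with values in $[\kappa,1/\kappa]$. For $|U|\le2M$ and centered functions $g_j$ of the $j$-th covariate,
\[
\kappa\sum_{j\in U}\|g_j\|^2\le\Big\|\sum_{j\in U}g_j\Big\|^2\le\kappa^{-1}\sum_{j\in U}\|g_j\|^2 .
\]
\item[(c2)] The noise is independent of the covariates, has mean zero and variance $\sigma^2>0$, and satisfies $Ee^{t\epsilon_i}\le e^{\alpha^2t^2/2}$ for all $t$.
\item[(c3)] For $j\in S_0$, the H\"older norm of order $d_j$ of $f_j$ is at most $C_0$, where $1/2<d_0\le d_j\le q$.
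\item[(c4)] $N\to\infty$, and $\max(s,1)\le M\le N^\theta$ for some $\theta<(2d_0-1)/(4d_0+1)$.
\item[(c5)] $\lambda\ge\lambda_0$, and $\|f_j\|^2\ge C_*\min_{K\in\cK}\{b_j(K)+\lambda w_K/n\}$ for every $j\in S_0$.
\end{itemize}

The numbers $\kappa,\sigma,\alpha,q,C_0,d_0,\theta$ are fixed. Everything else may vary with $n$, so our conclusions are uniform over the models that satisfy the conditions. For fixed $M$, the display in (c1) holds if the joint densities of any $2M$ covariates are uniformly bounded below. It supplies the uniform eigenvalue bound used in the proof of \cite{lian11}, and some condition of this kind is needed to exclude near copies of a covariate. If $\log p=o(n)$, then (c4) holds for every $d_0>1/2$ when $M$ is bounded, and more generally when $M=N^{o(1)}$.

\begin{thm}\label{thm:main}
There are constants $\lambda_0,C_*\ge1$, depending only on $\kappa,\sigma,\alpha$ and $q$, such that under (c1)--(c5), with probability tending to one,
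\[
D(S_0)=0\qquad\text{and}\qquad D(S)\ge|S\triangle S_0|\quad\text{for all }|S|\le M .
\]
In particular, $P(\hat S=S_0)\to1$.
\end{thm}

The requirement on $f_j$ in (c5) involves the resolution that is best for $f_j$. It does not involve the number of other components or their smoothness.

\begin{cor}\label{cor:rate}
Assume (c1)--(c4) and fix $\lambda\ge\lambda_0$. There is a constant $C$ such that $P(\hat S=S_0)\to1$ whenever
\[
\|f_j\|^2\ge C\rho_n^2(d_j)\qquad\text{for every }j\in S_0 .
\]
For those $f_j$ that are polynomials of degree less than $q$, it suffices that $\|f_j\|^2\ge CL/n$.
\end{cor}

For example, with $d_j=2$ the requirement $Ln^{-4/5}$ of \cite{lian11} becomes $L^{4/9}n^{-8/9}+L/n$, and a linear component in the same model needs only $L/n$. One can avoid knowing $\lambda_0$ by letting $\lambda$ diverge slowly, at the price of a factor $\lambda$ in the thresholds.

\section{Data-driven Choice of the Number of Knots}
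The resolution that is best for detecting a component is not the best for estimating it. After selection we therefore use the penalty of \cite{mallows73}. Since only one submodel is now involved, we replace $\bar K$ by the largest power of two $\tilde K$ not exceeding $n/(M\log^2n)$, and mark the resulting quantities by a tilde. For $j\in\hat S$ let
\[
\hat K_j=\mathop{\arg\min}_{K\in\{1,2,4,\ldots,\tilde K\}}\Big\{\widetilde{RSS}_j(\hat S,K)/\tilde\sigma_{\hat S}^2+2r_K\Big\}.
\]
Let $\hat f_j$ be the $j$-th component of the corresponding fit. It is defined up to a constant, and we measure its error after centering.

\begin{thm}\label{thm:knots}
Under the conditions of Theorem \ref{thm:main} there is a constant $C$ such that, with probability tending to one, for all $j\in S_0$,
\[
\|\hat f_j-f_j\|^2+b_j(\hat K_j)+\frac{\hat K_j}{n}\le C\min_{K\in\{1,2,4,\ldots,\tilde K\}}\Big\{b_j(K)+\frac{K+\log n}{n}\Big\}.
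\]
The right side is $O(n^{-2d_j/(2d_j+1)})$. On the same event, $\hat K_j\asymp n^{1/(2d_j+1)}$ for every $j$ such that $b_j(K)\ge c_0K^{-2d_j}$ for all $K$, where $c_0>0$ is fixed.
\end{thm}

The last condition says that $d_j$ is the exact smoothness of $f_j$. It cannot be dropped, since a polynomial needs no knots. The dimension $p$ does not appear in the bound.

\section{Limits of Jointly Minimized Criteria}
In this section the noise is $N(0,1)$, $p\ge n$, $N\to\infty$, and $d>1/2$ is fixed. We first record that the rate in Corollary \ref{cor:rate} is optimal. This is a regression version of known lower bounds; see \cite{wahl14} and \cite{liu25}.

\begin{prop}\label{prop:lower}
Let the covariates be uniform on $[0,1]^p$ and let $0<\rho=o(\rho_n(d))$. For any selector $\check S$ there are models with one nonzero component, of norm $\rho$ and with H\"older norm of order $d$ at most one, along which $P(\check S=S_0)\to0$.
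\end{prop}

The natural way to extend the criterion of \cite{lian11} is to minimize it over the knots as well as the variables. We consider a general version. For each submodel $S$, let $\cV_S$ be a finite list of nonrandom linear spaces of functions of $(x_j)_{j\in S}$, each containing the affine functions of these variables. For $|S|\le2$, suppose that the list is nonempty, that it has at most $(pn)^{O(1)}$ members, and that their dimensions are $o(n)$, uniformly in $S$. Additive splines with arbitrary numbers of knots $K_j=o(n)$ are an example. A \emph{joint criterion} selects a minimizer $(\check S,\check V)$ of
\begin{equation}\label{eq:joint}
n\log RSS(V)+pen(S,V),\qquad V\in\cV_S,
\end{equation}
where $pen$ is any nonrandom real function. The lists and the penalty may depend on $d$ and on the number $\tau$ below.

Let $\cP_n(\tau)$ be the following class of models. The covariates have uniform marginals and a joint density with values in $[1/2,3/2]$. There are at most two nonzero components, whose H\"older norms of order $d$ are bounded by a sufficiently large constant. Each of them either has norm at least $1/2$, or is linear and has norm at least $\tau$.

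\begin{thm}\label{thm:joint}
Suppose that $L=o(n^{1/(2d+1)})$. A joint criterion satisfies
\[
\liminf_{n\to\infty}\ \sup_{\cP_n(\tau)}P(\check S\ne S_0)\ge\frac13
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\tau^2=o(\rho_n^2(d))$;
\item[(b)] $\tau^2=o(n^{-2d/(2d+1)})$, and $\dim\check V\le Cn^{1/(2d+1)}$ for some constant $C$, with probability tending to one uniformly over $\cP_n(\tau)$.
\end{itemize}
\end{thm}

By Corollary \ref{cor:rate}, our $\hat S$ is uniformly consistent over $\cP_n(\tau)$ once $\tau^2\ge CL/n$. The restriction on $L$ in the theorem is exactly the range in which $L/n=o(\rho_n^2(d))$. Part (a) therefore separates $\hat S$ from every joint criterion, by a power of $n$ when $L\le n^\beta$ with $\beta<1/(2d+1)$. Part (b) shows that a joint criterion which also returns the number of knots appropriate for estimation cannot go below the estimation rate. This is related to the conflicts between estimation and selection found by \cite{yang05} and \cite{liu25}. Part (a), however, asks nothing about estimation.

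\section{Componentwise Criterion with Forward Search}
Exhaustive evaluation of (\ref{eq:D}) is expensive. For bounded $M$ it can be replaced by forward regression, analyzed along the lines of \cite{wang09}. Start from $U=\emptyset$. At each step add the index $j\notin U$ that maximizes
\[
\hat\sigma^2_{U\cup\{j\}}\Big\{BIC_j(U\cup\{j\},0)-\min_{K\in\cK}BIC_j(U\cup\{j\},K)\Big\}.
\]
After $M$ steps, report $R(U)$. This takes $O(p\log n)$ least squares fits.

\begin{thm}\label{thm:forward}
Let $M\le p$ be fixed with $M\ge2000s^2/\kappa^3$. Assume (c1)--(c5), with $\lambda_0$ and $C_*$ sufficiently large depending also on $M$ and $C_0$. Then the forward search returns $S_0$ with probability tending to one.
\end{thm}

\section{Conclusion and Discussion}
Unknown and unequal smoothness does not change the order of the signal needed to select an additive component, even under dependent covariates. It also does not prevent a choice of knots of the optimal order. To achieve this, we test each covariate at all resolutions while the others are held at a fine one. A joint criterion lets all resolutions vary at once, and may then explain the fine structure of one component by a cheap smooth term in another covariate.

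We have not sought sharp constants, and we do not claim that the growth of $M$ permitted by (c4) is the largest possible. Theorem \ref{thm:joint} concerns nonrandom penalties and uses dependence between covariates, so it leaves room for joint criteria under independent designs. We do not know a fast algorithm that attains the thresholds of Theorem \ref{thm:main} when $M$ diverges.

\section*{Appendix: Proofs}
Throughout, $c$ and $C$ are positive constants and $n$ is large. A function is identified with the vector of its values at $X_1,\ldots,X_n$, and $|v|$ is the Euclidean norm of a vector $v$. Let $V_U$ be the space of additive splines of resolution $\bar K$ in the covariates of $U$, constants included, and let $P_U$ be the projection of $\mathbb R^n$ onto it. For $j\in U$, let $A^U_{jK}$ be the projection onto
\[
\{(I-P_{U\setminus\{j\}})g:\ g\text{ a spline of resolution }K\text{ in covariate }j\}.
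\]
Then $RSS_j(U,0)-RSS_j(U,K)=|A^U_{jK}Y|^2$. Put
\[
e=\sum_{j\in S_0}(f_j-g_{j\bar K}),\qquad Z_U=|(I-P_U)f|^2 .
\]
The $g_{jK}$ are centered, $\|g_{j\bar K}-g_{jK}\|^2=b_j(K)-b_j(\bar K)$ for $K\in\cK$, and $K\le r_K\le qK$.

We use three known results. First, (c3) implies $b_j(K)\le CK^{-2d_j}$ \citep[Chapter XII]{deboor01}. Second, let $\Phi_i\in\mathbb R^m$ be i.i.d.\ with $E\Phi_i\Phi_i^T=I$ and $|\Phi_i|^2\le B$. Then all eigenvalues of $n^{-1}\sum_i\Phi_i\Phi_i^T$ lie in $[1/2,3/2]$, except with probability at most $2me^{-cn/B}$ \citep[Theorem 1.1]{tropp12}. Third, the Hanson--Wright inequality \citep{rudelson13} states that for independent centered sub-Gaussian coordinates, a fixed matrix $Q$ and $x>0$,
\begin{equation}\label{eq:hw}
P\big\{|\epsilon^TQ\epsilon-E\epsilon^TQ\epsilon|>C(\|Q\|_F\sqrt x+\|Q\|_{op}x)\big\}\le2e^{-x}.
\end{equation}
We apply (\ref{eq:hw}) conditionally on the covariates.

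\begin{lem}\label{lem:design}
Under (c1), (c3) and (c4), with probability tending to one, $|e|^2\le L$ and the following hold for all $|U|\le2M$. The rank of $P_U$ is $1+|U|r_{\bar K}$, the rank of $A^U_{jK}$ is $r_K$, and
\begin{gather}
n\|g\|^2/2\le|g|^2\le3n\|g\|^2/2\qquad(g\in V_U),\label{eq:norm}\\
\Big|(I-P_{U\setminus T})\sum_{j\in T}g_j\Big|^2\ge\frac{\kappa n}{2}\sum_{j\in T}\|g_j\|^2\qquad(T\subseteq U),\label{eq:sep}\\
\sum_{j\in U}|A^U_{jK_j}y|^2\le\frac3\kappa|y|^2\qquad(y\in\mathbb R^n,\ K_j\in\cK).\label{eq:bessel}
\end{gather}
Here $g_j$ is any centered spline of resolution $\bar K$ in covariate $j$.
\end{lem}
\textit{Proof of Lemma \ref{lem:design}.} By (c1), (c3) and (c4),
\begin{equation}\label{eq:bias}
E|e|^2\le CnM\bar K^{-2d_0}\le CL\,N^{1-2d_0}M^{1+4d_0}(\log N)^{2d_0}=o(L).
\end{equation}
Markov's inequality gives the first claim.

Write $g\in V_U$ as $g_0+\sum_jg_j$, with $g_0$ constant and the $g_j$ centered. Since $g_j$ is a polynomial on each subinterval, $\|g_j\|_\infty^2\le C\bar K\|g_j\|^2$. By the Cauchy--Schwarz inequality and (c1), $\|g\|_\infty^2\le CM\bar K\|g\|^2$. Thus an orthonormal basis $\Phi$ of $V_U$ satisfies $|\Phi(x)|^2\le CM\bar K$. There are at most $e^{2ML}$ sets $U$, and $n/(M\bar K)\ge ML\log N$. So (\ref{eq:norm}) fails with probability at most $2n\exp(2ML-cML\log N)\to0$.

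The ranks and (\ref{eq:sep}) follow from (\ref{eq:norm}) and (c1). For (\ref{eq:bessel}), write $P_Uy=g_0+\sum_jg_j$. Then
\[
|A^U_{jK_j}y|\le|A^U_{j\bar K}y|=|(I-P_{U\setminus\{j\}})g_j|\le|g_j|,
\]
and $\sum_j|g_j|^2\le(3/\kappa)|P_Uy|^2$ by (\ref{eq:norm}) and (c1).\hfill$\Box$

\medskip
In the next two lemmas we assume (c1)--(c4) and condition on covariates for which Lemma \ref{lem:design} holds.

\begin{lem}\label{lem:var}
With probability tending to one, for all $|U|\le2M$,
\[
-CN^{-1/2}\le\hat\sigma_U^2-\sigma^2\le CN^{-1/2}+4Z_U/n .
\]
\end{lem}
\textit{Proof of Lemma \ref{lem:var}.} Let $u$ be the unit vector in the direction of $(I-P_U)f$, or zero if this vector vanishes. Apply (\ref{eq:hw}) to $I$ with $x=L$, and to all the matrices $P_U$ and $uu^T$ with $x=3ML$. Since $M^2\bar K\le n$ and $M^2L\le n$, with probability tending to one we have, for all $U$,
\[
\big||(I-P_U)\epsilon|^2-\sigma^2(n-\operatorname{rank}P_U)\big|+(u^T\epsilon)^2\le C\sqrt{nL}.
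\]
The difference $|(I-P_U)Y|^2-|(I-P_U)\epsilon|^2=Z_U+2Z_U^{1/2}u^T\epsilon$ lies between $-(u^T\epsilon)^2$ and $2Z_U+(u^T\epsilon)^2$. Divide by $n-\operatorname{rank}P_U\ge n/2$.\hfill$\Box$

\medskip
Let $u^U_{jK}$ be the unit vector in the direction of $A^U_{jK}f$, or zero if this vector vanishes. Call $j\in U$ \emph{regular in $U$} if
\begin{equation}\label{eq:regular}
\big||A^U_{jK}\epsilon|^2-\sigma^2r_K\big|+(\epsilon^Tu^U_{jK})^2\le C_1w_K\qquad\text{for all }K\in\cK .
\end{equation}

\begin{lem}\label{lem:count}
There is $C_1$, depending only on $\kappa,\sigma,\alpha,q$, such that with probability tending to one, every $U\supseteq S_0$ with $|U|\le2M$ contains at most $|U\setminus S_0|/2$ irregular indices.
\end{lem}
\textit{Proof of Lemma \ref{lem:count}.} Fix $m=|U\setminus S_0|$ and put $t=\lfloor m/2\rfloor+1$. If the claim fails for $U$, there are a set $T\subseteq U$ of size $t$, resolutions $K_j$ and signs $\xi_j$ such that
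\begin{equation}\label{eq:sum}
\sum_{j\in T}\frac{\xi_j(|A_j\epsilon|^2-\sigma^2r_{K_j})+(u_j^T\epsilon)^2}{w_{K_j}}>C_1t,
\end{equation}
where $A_j=A^U_{jK_j}$ and $u_j=u^U_{jK_j}$.

Fix $U$, $T$, the resolutions and the signs. Put $Q_j=(\xi_jA_j+u_ju_j^T)/w_{K_j}$ and $Q=\sum_{j\in T}Q_j$. The left side of (\ref{eq:sum}) is at most $\epsilon^TQ\epsilon-E\epsilon^TQ\epsilon+\sigma^2t$. Since $u_j$ is in the range of $A_j$, we have $Q_j=A_jQ_jA_j$. Hence $Q=W^T\operatorname{diag}(Q_j)W$, where $Wy=(A_jy)_{j\in T}$, and $\|W\|_{op}^2\le3/\kappa$ by (\ref{eq:bessel}). Moreover,
\[
\|Q_j\|_{op}\le2/L,\qquad\|Q_j\|_F^2\le4r_{K_j}/(K_jL)\le4q/L .
\]
Therefore $\|Q\|_{op}\le C/L$ and $\|Q\|_F^2\le Ct/L$, whatever the resolutions are. By (\ref{eq:hw}) with $x=4tL$, the event (\ref{eq:sum}) has probability at most $2e^{-4tL}$ if $C_1$ is large enough.

There are at most $p^m\le e^{2tL}$ choices of $U$, and at most $(2p|\cK|)^t\le e^{tL}$ choices of indices, resolutions and signs. Summing over $0\le m\le2M$ bounds the failure probability by $2(2M+1)e^{-L}\to0$.\hfill$\Box$

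\medskip
\textbf{Proof of Theorem \ref{thm:main}.} Work on the events of the three lemmas. Write $A=A^U_{jK}$ and
\[
\Gamma^U_{jK}=\hat\sigma_U^2\{BIC_j(U,0)-BIC_j(U,K)\}=|AY|^2-\hat\sigma_U^2(r_K+\lambda w_K).
\]
If $j$ is regular in $U$, expanding $|Af+A\epsilon|^2$ gives
\[
|Af|^2/2-2C_1w_K\le|AY|^2-\sigma^2r_K\le2|Af|^2+C_1w_K .
\]
Now use Lemma \ref{lem:var} and $r_KN^{-1/2}\le qw_K$. If $\lambda_0$ is large enough, we obtain
\begin{equation}\label{eq:gamma}
\tfrac12|Af|^2-C\lambda w_K-4(r_K+\lambda w_K)Z_U/n\le\Gamma^U_{jK}\le2|Af|^2-2L .
\end{equation}
In the first two parts below, $U\supseteq S_0$ and $j$ is regular in $U$. Then $Z_U\le|e|^2\le L$, so the term with $Z_U$ can be absorbed in $C\lambda w_K$.

\textit{Part 1: $j\notin S_0$.} Here $f-e\in V_{U\setminus\{j\}}$, so $|Af|^2=|Ae|^2\le L$. By (\ref{eq:gamma}), $\Gamma^U_{jK}\le0$ for all $K\in\cK$, and $j\notin R(U)$.

\textit{Part 2: $j\in S_0$.} Let $K$ attain the minimum in (c5). Since $Af=A(g_{j\bar K}+e)$, inequalities (\ref{eq:norm}) and (\ref{eq:sep}) give
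\begin{align*}
|Af|&\ge|Ag_{jK}|-|g_{j\bar K}-g_{jK}|-|e|\\
&\ge\sqrt{\kappa n/2}\,\big(\|f_j\|-b_j(K)^{1/2}\big)-\sqrt{3nb_j(K)/2}-\sqrt L .
\end{align*}
By (c5), each of $nb_j(K)$, $\lambda w_K$ and $L$ is at most $n\|f_j\|^2/C_*$. For large $C_*$ it follows that $|Af|^2\ge\kappa n\|f_j\|^2/4$, and then that $\Gamma^U_{jK}>0$. Thus $j\in R(U)$.

\textit{Part 3: comparison of submodels.} By Parts 1 and 2 and Lemma \ref{lem:count},
\[
|R(U)\triangle S_0|\le|U\setminus S_0|/2\qquad\text{for all }U\supseteq S_0,\ |U|\le2M .
\]
Hence $D(S_0)=0$. For any $|S|\le M$ take $U=S\cup S_0$. The triangle inequality gives
\[
D(S)\ge2\big(|S\triangle S_0|-|S\setminus S_0|/2\big)-|S_0\setminus S|=|S\triangle S_0| .
\]
This completes the proof.\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{cor:rate}.} Write $\rho=\rho_n(d_j)$, and let $K$ be the largest power of two not exceeding $\rho^{-1/d_j}$. Since $\rho^2\ge1/N$, we have $K\le N^{1/(2d_0)}$, which is at most $\bar K$ by the computation in (\ref{eq:bias}). Also $b_j(K)\le C\rho^2$ and $\sqrt{KL}/n\le\rho^{-1/(2d_j)}\sqrt L/n\le\rho^2$. So (c5) holds. For a polynomial take $K=1$, for which $b_j(1)=0$ and $w_1\le2L$.\hfill$\Box$

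\medskip
\textbf{Proof of Theorem \ref{thm:knots}.} By Theorem \ref{thm:main} it suffices to study the procedure applied to the nonrandom set $S_0$. Since $n/(M\tilde K)\ge\log^2n$, the proof of Lemma \ref{lem:design} gives the ranks, (\ref{eq:norm}) and (\ref{eq:sep}) for this one set at resolution $\tilde K$. By (c4),
\begin{equation}\label{eq:bias2}
nM\tilde K^{-2d_0}\le Cn^{1-2d_0}M^{1+2d_0}(\log n)^{4d_0}\to0 .
\end{equation}
Hence $nb_j(\tilde K)\le1$ and $|\tilde e|=o_P(1)$. Since $M\tilde K=o(n)$, also $\tilde\sigma_{S_0}^2\to\sigma^2$ in probability.

Fix $j\in S_0$. Write $A_K=\tilde A^{S_0}_{jK}$ and $v_K=(A_{\tilde K}-A_K)f$. Up to a term free of $K$, the criterion multiplied by $\tilde\sigma_{S_0}^2$ equals
\[
H_K=|v_K|^2+2v_K^T\epsilon-|A_K\epsilon|^2+2\tilde\sigma_{S_0}^2r_K .
\]
Apply (\ref{eq:hw}) with $x=2\log n$. With probability tending to one, for all $j$ and $K$,
\[
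(v_K^T\epsilon)^2\le C|v_K|^2\log n,\qquad|A_K\epsilon|^2\le\tfrac54\sigma^2r_K+C\log n .
\]
Consequently,
\[
c(|v_K|^2+K)-C\log n\le H_K\le C(|v_K|^2+K+\log n).
\]
Apart from a vector of length at most $|\tilde e|$, the vector $v_K$ is the residual of $g_{j\tilde K}$ on the space fitted in $\widetilde{RSS}_j(S_0,K)$. By (\ref{eq:norm}) and (\ref{eq:sep}), the squared length of that residual lies between $\kappa n\{b_j(K)-b_j(\tilde K)\}/2$ and $3nb_j(K)/2$. So the last display also holds with $nb_j(K)$ in place of $|v_K|^2$. As $\hat K_j$ minimizes $H_K$, the bound on $b_j(\hat K_j)+\hat K_j/n$ follows.

For $K=\hat K_j$, the normal equations give $A_K\hat f_j=A_KY$. By (\ref{eq:sep}),
\begin{align*}
\frac{\kappa n}2\|\hat f_j-g_{jK}\|^2&\le|A_K(\hat f_j-g_{jK})|^2=|A_K(\epsilon+\tilde e+g_{j\tilde K}-g_{jK})|^2\\
&\le C\{K+\log n+nb_j(K)\}.
\end{align*}
This bounds $\|\hat f_j-f_j\|^2$. By (\ref{eq:bias2}), a resolution of order $n^{1/(2d_j+1)}$ is among the candidates, so the minimum in the theorem is $O(n^{-2d_j/(2d_j+1)})$. Finally, $c_0\hat K_j^{-2d_j}+\hat K_j/n\le Cn^{-2d_j/(2d_j+1)}$ bounds $\hat K_j$ from both sides.\hfill$\Box$

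\medskip
For the lower bounds, fix a smooth function $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\int\psi^2=1$. Given $\rho\to0$, put $J=\lfloor c\rho^{-1/d}\rfloor$ and
\[
\psi_\eta(x)=\sum_{k=1}^J\eta_k\psi(Jx-k+1),\qquad\eta\in\{-1,1\}^J .
\]
These functions are uniformly bounded, with $\int\psi_\eta=0$ and $\int\psi_\eta^2=1$. For small $c$, the H\"older norm of order $d$ of $\rho\psi_\eta$ is at most one. Let $P_0$ be the law of the data with $f=0$ and covariates uniform on $[0,1]^p$. Let $\Lambda_j$ be the likelihood ratio of $f=\rho\psi_\eta(x_j)$ against $P_0$, averaged over uniform $\eta$.

\begin{lem}\label{lem:chi}
If $\rho=o(\rho_n(d))$, then $E_0\Lambda_j^2=p^{o(1)}$, and $E_0\Lambda_j\Lambda_k\le\exp(Cn\rho^4)$ for $j\ne k$.
\end{lem}
\textit{Proof of Lemma \ref{lem:chi}.} For regression functions $h,h'$ bounded by $C\rho$, the product of the two likelihood ratios has $P_0$-mean
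\[
(Ee^{hh'})^n\le\exp(nEhh'+Cn\rho^4).
\]
For different covariates $Ehh'=0$, which gives the second claim. For the same covariate $Ehh'=\rho^2\eta^T\eta'/J$. Averaging over the signs gives
\[
\log E_0\Lambda_j^2\le J\log\cosh(n\rho^2/J)+Cn\rho^4\le\min\{Cn^2\rho^{4+1/d},\,n\rho^2\}+Cn\rho^4 .
\]
The minimum is $o(L)$ by (\ref{eq:rate}). So is the last term, because $n\rho_n^4(d)=O(L)$. Finally, $L\le2\log p$.\hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{prop:lower}.} Some $j$ has $P_0(\check S=\{j\})\le1/p$. Under $f=\rho\psi_\eta(x_j)$, the probability of $\check S=\{j\}$ averaged over $\eta$ is at most $(E_0\Lambda_j^2/p)^{1/2}\to0$.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:joint}.} Let $\delta_n$ be the supremum in the theorem. Choose $\rho$ with $\tau^2+L/n=o(\rho^2)$, such that $\rho=o(\rho_n(d))$ in case (a) and $\rho^2=o(n^{-2d/(2d+1)})$ in case (b). This is possible by the assumption on $L$.

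Put $\phi(x)=\sqrt{12}(x-1/2)$ and $a=1/(2\sqrt3\|\psi\|_\infty)$. Draw $j$ uniformly from $\{1,\ldots,p-1\}$ and, independently, draw $\eta$ uniformly. Given these, let the covariates have density
\[
1+a\,\psi_\eta(x_j)\phi(x_p).
\]
This density lies in $[1/2,3/2]$ and has uniform marginals. In particular, the observed values of covariate $j$ are independent of $\eta$. Let $h=\rho\psi_\eta(x_j)$. Then
\begin{equation}\label{eq:proxy}
\|h\|^2=\rho^2,\qquad\|h-a\rho\phi(x_p)\|^2=(1-a^2)\rho^2 .
\end{equation}
With the same covariates and noise, consider the three regression functions
\[
f^{(0)}=0,\qquad f^{(1)}=\tau\phi(x_j)+\tau\phi(x_p),\qquad f^{(2)}=\phi(x_j)+h .
\]
All three models belong to $\cP_n(\tau)$. Let $\mathcal E_k$ be the event that selection is correct for $Y=f^{(k)}+\epsilon$. Then $P(\mathcal E_k)\ge1-\delta_n$.

Let $\Pi_V$ be the projection onto $V$, and let $B_S(y)$ be the minimum of (\ref{eq:joint}) over $\cV_S$ for the response $y$. Adding to $y$ an affine function of the covariates in $S$ does not change $B_S(y)$. Let $v$ be $h$ or $f^{(1)}$. By (\ref{eq:hw}) and a union bound, uniformly over $V\in\cV_\emptyset\cup\cV_{\{j\}}\cup\cV_{\{j,p\}}$,
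\[
|(I-\Pi_V)\epsilon|^2=n\{1+o_P(1)\},\qquad\epsilon^T(I-\Pi_V)v=O_P(\sqrt{n\rho^2L})=o_P(n\rho^2).
\]
Since $|v|^2\le Cn\rho^2$ and $\rho\to0$, it follows uniformly that
\begin{equation}\label{eq:expand}
n\log|(I-\Pi_V)(\epsilon+v)|^2=n\log|(I-\Pi_V)\epsilon|^2+|(I-\Pi_V)v|^2+o_P(n\rho^2).
\end{equation}
By Chebyshev's inequality, the empirical versions of (\ref{eq:proxy}) hold up to $o_P(\rho^2)$, and the sample mean of $h$ is $o_P(\rho)$. Also $|f^{(1)}|^2=o(n\rho^2)$. Hence (\ref{eq:expand}) yields
\begin{align}
B_\emptyset(\epsilon+h)&=B_\emptyset(\epsilon)+n\rho^2+o_P(n\rho^2),\label{eq:B0}\\
B_\emptyset(\epsilon+f^{(1)})&=B_\emptyset(\epsilon)+o_P(n\rho^2),\nonumber\\
B_{\{j,p\}}(\epsilon+h)&\le B_{\{j,p\}}(\epsilon)+(1-a^2)n\rho^2+o_P(n\rho^2).\nonumber
\end{align}
By the invariance under affine functions, $\mathcal E_1$ implies $B_{\{j,p\}}(\epsilon)\le B_\emptyset(\epsilon+f^{(1)})$, and $\mathcal E_2$ implies $B_{\{j\}}(\epsilon+h)\le B_{\{j,p\}}(\epsilon+h)$. Therefore, on $\mathcal E_1\cap\mathcal E_2$,
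\begin{equation}\label{eq:key}
B_{\{j\}}(\epsilon+h)\le B_\emptyset(\epsilon)+(1-a^2)n\rho^2+o_P(n\rho^2).
\end{equation}

\textit{Part 1: case (a).} By (\ref{eq:B0}) and (\ref{eq:key}), the event $B_{\{j\}}(\epsilon+h)<B_\emptyset(\epsilon+h)$ has probability at least $1-2\delta_n-o(1)$. It involves no covariate other than the $j$-th, so its probability is unchanged if the covariates are uniform on $[0,1]^p$. On this event the criterion does not select $\emptyset$ for the response $\epsilon+h$. Thus $P(\check S\ne\emptyset)\ge1-2\delta_n-o(1)$ under the law with likelihood ratio $\Lambda=(p-1)^{-1}\sum_{j<p}\Lambda_j$.

The assumption on $L$ gives $\rho_n^2(d)=O(n^{-2d/(2d+1)})$, so $n\rho^4\to0$ because $d>1/2$. By Lemma \ref{lem:chi}, $E_0\Lambda^2\to1$. The total variation distance between this law and $P_0$ therefore tends to zero. Since $P_0(\check S\ne\emptyset)\le\delta_n$, we conclude that $3\delta_n\ge1-o(1)$.

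\textit{Part 2: case (b).} As a vector, $h=\rho\Psi\eta$, where the columns of the $n\times J$ matrix $\Psi$ have disjoint supports. Since $J\le n^{1/(2d)}$, the binomial Chernoff bound shows that, with probability tending to one, each of the $J$ intervals contains at most $2n/J$ observations. Then $\|\Psi\|_{op}^2\le Cn/J$. Apply (\ref{eq:hw}) to $\eta$ and $\Psi^T\Pi_V\Psi$, conditionally on covariate $j$ only. Uniformly over $V\in\cV_{\{j\}}$ of dimension at most $Cn^{1/(2d+1)}$,
\[
|\Pi_Vh|^2=O_P\big(n\rho^2(n^{1/(2d+1)}+L)/J\big)=o_P(n\rho^2),
\]
because $J/n^{1/(2d+1)}\to\infty$. On $\mathcal E_2$, outside an event of probability $o(1)$, such a space attains $B_{\{j\}}(\epsilon+h)$. By (\ref{eq:expand}),
\[
B_{\{j\}}(\epsilon+h)\ge B_{\{j\}}(\epsilon)+n\rho^2-o_P(n\rho^2).
\]
On $\mathcal E_0$ we have $B_{\{j\}}(\epsilon)\ge B_\emptyset(\epsilon)$, and the last display is then incompatible with (\ref{eq:key}). Hence $P(\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2)\to0$, and again $3\delta_n\ge1-o(1)$.\hfill$\Box$

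\medskip
\textbf{Proof of Theorem \ref{thm:forward}.} Since $M$ is fixed, (\ref{eq:hw}) and a union bound show that, with probability tending to one, (\ref{eq:regular}) holds for all $|U|\le2M$ and all $j\in U$, with $C_1$ depending on $M$. Then (\ref{eq:gamma}) holds for all these $U$ and $j$. By Parts 1 and 2 of the proof of Theorem \ref{thm:main}, $R(U)=S_0$ whenever $U\supseteq S_0$. It remains to show that the search covers $S_0$.

Suppose that $|U|<M$ and that $T=S_0\setminus U$ is nonempty. Put $F=n\sum_{j\in T}\|f_j\|^2$, so that $F\ge C_*L$. By (\ref{eq:norm}) and (c1), $Z_U\le3F/\kappa+2L\le5F/\kappa$. For $j\in T$ let $K_j$ attain the minimum in (c5), and set
\[
A_j=A^{U\cup\{j\}}_{jK_j},\qquad g=\sum_{j\in T}g_{jK_j},\qquad\Delta=e+\sum_{j\in T}(g_{j\bar K}-g_{jK_j}).
\]
Then $(I-P_U)f=(I-P_U)(g+\Delta)$ and $|\Delta|^2\le5F/(\kappa C_*)$. For large $C_*$, (\ref{eq:sep}) gives $|(I-P_U)g|^2\ge\kappa F/4$, and hence
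\[
\frac{\kappa F}8\le f^T(I-P_U)g=\sum_{j\in T}(A_jf)^Tg_{jK_j}\le\Big(\frac{3F}2\sum_{j\in T}|A_jf|^2\Big)^{1/2}.
\]
So some $j\in T$ has $|A_jf|^2\ge\kappa^2F/(96s)$. In (\ref{eq:gamma}) we have $\lambda w_{K_j}\le F/C_*$, $r_{K_j}=o(n)$ and $Z_{U\cup\{j\}}\le5F/\kappa\le Cn$. Thus $\Gamma^{U\cup\{j\}}_{jK_j}\ge\kappa^2F/(200s)$ for large $C_*$.

The index actually added has at least this value of $\Gamma$ at some resolution. By the upper bound in (\ref{eq:gamma}), adding it lowers $Z_U$ by at least $\kappa^2F/(400s)$. The value of $F$ is unchanged until a member of $S_0$ is added, so this happens within $2000s/\kappa^3$ steps. All of $S_0$ is therefore included within $2000s^2/\kappa^3\le M$ steps.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem[Baraud et~al.(2003)]{baraud03} Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \textit{Annals of Statistics}, 31, 225--251.
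\bibitem[Birg\'e(2006)]{birge06} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \textit{Annales de l'Institut Henri Poincar\'e B}, 42, 273--325.
\bibitem[Butucea and Stepanova(2017)]{butucea17} Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \textit{Electronic Journal of Statistics}, 11, 2321--2357.
\bibitem[Chen and Chen(2008)]{chen08} Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \textit{Biometrika}, 95, 759--771.
\bibitem[de~Boor(2001)]{deboor01} de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised edition. Springer.
\bibitem[Gregory et~al.(2021)]{gregory21} Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \textit{Annals of Statistics}, 49, 1514--1536.
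\bibitem[Horowitz and Mammen(2004)]{horowitz04} Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. \textit{Annals of Statistics}, 32, 2412--2443.
\bibitem[Huang et~al.(2010)]{huang10} Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \textit{Annals of Statistics}, 38, 2282--2313.
\bibitem[Ingster and Suslina(2003)]{ingster03} Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Kim et~al.(2012)]{kim12} Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. \textit{Journal of Machine Learning Research}, 13, 1037--1057.
\bibitem[Lian(2011)]{lian11} Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.
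\bibitem[Liu(2025)]{liu25} Liu, S. (2025). Minimax-optimal univariate function selection in sparse additive models: rates, adaptation, and the estimation-selection gap. \textit{Advances in Neural Information Processing Systems}, 38.
\bibitem[Luo and Chen(2011)]{luo11} Luo, S. and Chen, Z. (2011). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. arXiv:1107.2502.
\bibitem[Mallows(1973)]{mallows73} Mallows, C. L. (1973). Some comments on $C_p$. \textit{Technometrics}, 15, 661--675.
\bibitem[Rudelson and Vershynin(2013)]{rudelson13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability}, 18, no.~82.
\bibitem[Schwarz(1978)]{schwarz78} Schwarz, G. (1978). Estimating the dimension of a model. \textit{Annals of Statistics}, 6, 461--464.
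\bibitem[Spokoiny(1996)]{spokoiny96} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \textit{Annals of Statistics}, 24, 2477--2498.
\bibitem[Stone(1985)]{stone85} Stone, C. J. (1985). Additive regression and other nonparametric models. \textit{Annals of Statistics}, 13, 689--705.
\bibitem[Tropp(2012)]{tropp12} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, 12, 389--434.
\bibitem[Wahl(2014)]{wahl14} Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
\bibitem[Wang(2009)]{wang09} Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \textit{Journal of the American Statistical Association}, 104, 1512--1524.
\bibitem[Wang et~al.(2009)]{wanglileng09} Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. \textit{Journal of the Royal Statistical Society, Series B}, 71, 671--683.
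\bibitem[Yang(2005)]{yang05} Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \textit{Biometrika}, 92, 937--950.
\bibitem[Zhang et~al.(2026)]{zhang26} Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{thebibliography}

\end{document}
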